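# Two-Player Control with a Noisy Link: The Exact Many-Copy Cost of Signal Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known solution of the two-player output-feedback problem assumes that the downstream player receives an exact copy of the upstream measurement. Noise on this link makes the information pattern nonclassical. We solve the following version of the noisy problem. Player 1 controls an arbitrary regular LQG plant. Player 2 sees only the link and must track the signal in it, with the error weighted by the inverse noise covariance. The players share randomness and jointly control $N$ independent copies of the system.

At every noise level, the optimal average cost per copy over all nonlinear policies converges, as $N\to\infty$, to the value of a concave program. This value is a lower bound for every $N$. It is also given by the formula for the best linear time-invariant policy, with one extra variable penalized by its $\mathcal H_1$ norm. For general two-player plants we obtain only the order of the loss. Link noise of amplitude $\varepsilon$ costs $O(\varepsilon)$ in the many-copy limit, and this order is sharp when the upstream estimator is unstable and a detectability condition holds.

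## 1 Introduction

Lessard and Lall [1] found the optimal controller for two players with nested information. They assume explicitly that both players receive the same measurement $y_1$, and they mention separate noise on the two copies as an alternative model. In that model Player 2 can no longer reconstruct the actions of Player 1. The problem is then of Witsenhausen's type [2], and Player 1 has a reason to make its behavior easy to follow.

We first describe our main result, Theorem 3, in a simple normalization. Player 1 controls a plant with regulated output $z$ and measurement $dy_1=C_2x\,dt+D_{21}dw$, where $D_{21}D_{21}^{\mathsf T}=I$. Player 2 sees $y_1+\varepsilon n$, where $n$ is an independent Brownian motion. The running cost is $|z|^2+|u_2-C_2x|^2$.

Close the upstream loop with its LQG controller. Let $I+\mathcal T_0$ be the map from the innovation to $y_1$, and let $\mathcal P_0$ be the map from a normalized control perturbation to $y_1$. With many copies, the least extra cost per copy caused by the link noise is

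$$
\inf_{\mathcal Q,\mathcal X,\mathcal S\in\mathcal{RH}_2}\ \|\mathcal Q\|_2^2+\big\|(I+\mathcal T_0+\mathcal P_0\mathcal Q)(I+\mathcal X)-I+\mathcal P_0\mathcal S\big\|_2^2+\varepsilon^2\|\mathcal X\|_2^2+2\varepsilon\|\mathcal S\|_1 . \tag{1}
$$

Setting $\mathcal S=0$ gives the infimum over linear time-invariant (LTI) policies. The single variable $\mathcal S$ therefore accounts for everything that nonlinear and time-varying policies can gain. Although (1) contains a product of unknowns, it has an exact concave dual.

Section 2 states the problem and Section 3 reduces it to a stable model. Section 4 gives the main result. Section 5 describes the policies, evaluates the small-noise limit, and treats general two-player plants. Proofs are in Section 6.

### 1.1 Prior work

Linear policies are optimal under partial nestedness [3], and the search over them is convex under quadratic invariance [4]. The results of [1] have been extended to chains [5] and, in structural form, to multitrees [6]. These works assume exact sharing. Noise between subcontrollers is treated for linear architectures in [7], and continuity of team values in the information structure is studied in [8].

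For Witsenhausen's one-stage problem, quantization can beat linear policies by an unbounded factor [9]. Grover and Sahai [10] studied its many-copy version using dirty-paper coding. Their bounds were sharpened in [11], and an exact characterization was reported in [12]. Constant-factor results for scalar infinite-horizon problems appear in [13], and recent work on dynamic signaling includes [14, 15]. We know of no earlier exact many-copy value for an infinite-horizon LQG team in which nonlinear coding beats every LTI policy.

We borrow three ideas. The first is the identity between causal estimation error and information [16, 17]. The second is Costa's choice of auxiliary variable [18], which Merhav and Shamai [19] used to limit what a channel output reveals about a state. Our auxiliary signal is a causal, dynamic counterpart. The third is the functional representation lemma of Li and El Gamal [20].

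## 2 Preliminaries

We write $\mathcal{RH}_2$ for the stable, strictly proper, real rational matrices. The $\mathcal H_2$ inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $[\cdot]_+$ is the projection onto $\mathcal H_2$. The $\mathcal H_1$ norm, which may be infinite, is

$$
\|\mathcal S\|_1=\frac1{2\pi}\int_{-\infty}^{\infty}\operatorname{tr}\big(\mathcal S(i\omega)^*\mathcal S(i\omega)\big)^{1/2}d\omega .
$$

We identify a transfer function with its impulse response. Filters start from rest, and $\mathcal Q\nu$ denotes the output of $\mathcal Q$ driven by the increments of a Brownian motion $\nu$.

### 2.1 Relative entropy

Let $q$ be a continuous process on $[0,T]$ with $q_0=0$. Let $\operatorname{KL}(q\mid Z)$ be the expected relative entropy of the law of $q$ given $Z$, with respect to Wiener measure. We use two known facts.

**Lemma 1** ([21], [22, Ch. 7]). *$\operatorname{KL}(q\mid Z)$ is finite if and only if, in the filtration generated by $Z$ and the past of $q$, the process $q$ is a standard Brownian motion plus a drift $\hat g$ with $\mathbb E\int_0^T|\hat g|^2<\infty$. In that case $2\operatorname{KL}(q\mid Z)=\mathbb E\int_0^T|\hat g|^2$.*

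*If $q$ has such a decomposition with drift $g$ in a larger filtration, then $\hat g_t=\mathbb E[g_t\mid Z,q_{\le t}]$. Hence*

$$
2\operatorname{KL}(q\mid Z)=\mathbb E\int_0^T|g|^2-\mathbb E\int_0^T|g-\hat g|^2 .
$$

**Lemma 2** ([20], conditional form). *Let $X,Y,S$ take values in Polish spaces, with $I=I(X;Y\mid S)<\infty$. Their joint law can be realized with $Y$ a function of $(X,S,Z)$, where $Z$ is independent of $(X,S)$ and*

$$H(Y\mid S,Z)\le I+\log(I+1)+4 .$$

### 2.2 Problem statement

One copy of the system is

$$
\begin{aligned}
dx&=(Ax+B_2u_1)\,dt+B_1dw, & z&=C_1x+D_{12}u_1,\\
dy_1&=C_2x\,dt+D_{21}dw, & dy&=\Xi\,dy_1+dn .
\end{aligned}
$$

Here $w$ and $n$ are independent standard Brownian motions, and the link matrix $\Xi$ is arbitrary. Player 1 measures $y_1$ and Player 2 measures $y$. We make the usual regularity assumptions:

- $(A,B_2)$ is stabilizable and $(C_2,A)$ is detectable.
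- $R=D_{12}^{\mathsf T}D_{12}>0$ and $V=D_{21}D_{21}^{\mathsf T}>0$.
- Neither $(A,B_2,C_1,D_{12})$ nor $(A,B_1,C_2,D_{21})$ has an invariant zero on the imaginary axis.

Let $(X,K)$ and $(Y,L)$ be the stabilizing Riccati solutions and gains, so that $A_K=A+B_2K$ and $A_L=A+LC_2$ are Hurwitz. Take $x(0)\sim\mathcal N(0,Y)$, independent of the noises. The Kalman filter of Player 1 is

$$
d\hat x=(A\hat x+B_2u_1)\,dt-LV^{1/2}d\nu,\qquad d\nu=V^{-1/2}(dy_1-C_2\hat x\,dt),\qquad \hat x(0)=0 .
$$

The innovation $\nu$ is a standard Brownian motion. It carries the same information as $y_1$ with the effect of $u_1$ removed.

Now take $N$ independent copies and stack their signals. The players share a random element $Z$, independent of all noises and initial states. A policy is *admissible* if $u_1$ is progressively measurable with respect to $(Z,\nu)$, $u_2$ is progressively measurable with respect to $(Z,y)$, both are locally square integrable, and $\sup_t\mathbb E|x_t|^2<\infty$. Its cost is

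$$
\limsup_{T\to\infty}\frac1{NT}\,\mathbb E\int_0^T\Big(|z|^2+\mu\,\big|\Sigma^{-1/2}(u_2-\Xi C_2x)\big|^2\Big)dt,\qquad \Sigma=I+\Xi V\Xi^{\mathsf T}, \tag{2}
$$

where $\mu>0$ and matrices act on each copy separately. The weight $\Sigma^{-1}$ is essential to our argument. It is no restriction when $y$ is scalar.

## 3 Reduction to a stable model

Put $v=R^{1/2}(u_1-K\hat x)$, $h=\Xi C_2\hat x$ and $D=\Xi V^{1/2}$. Then

$$
dy=h\,dt+D\,d\nu+dn,\qquad h=\mathcal T\nu+\mathcal Pv,\qquad \Sigma=I+DD^{\mathsf T}, \tag{3}
$$

where

$$
\begin{bmatrix}\mathcal T&\mathcal P\end{bmatrix}=\Xi C_2(sI-A_K)^{-1}\begin{bmatrix}-LV^{1/2}&B_2R^{-1/2}\end{bmatrix}.
$$

The error $x_t-\hat x_t$ is independent of $(Z,n,\nu_{\le t})$. The best choice of $u_2$ is therefore $\hat h_t=\mathbb E[h_t\mid Z,y_{\le t}]$. After the standard completion of squares, (2) becomes

$$
J_0+\limsup_{T\to\infty}\frac1{NT}\,\mathbb E\int_0^T\Big(|v|^2+\mu\,|\Sigma^{-1/2}(h-\hat h)|^2\Big)dt . \tag{4}
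$$

Here $J_0$ is the LQG cost plus $\mu\operatorname{tr}(\Sigma^{-1}\Xi C_2YC_2^{\mathsf T}\Xi^{\mathsf T})$. It is the optimal cost when Player 2 sees $y_1$ exactly.

Let $\Delta_N$ be the infimum of the second term of (4). Let $\Delta_{\rm lti}$ be the infimum for one copy when Player 1 uses a rational, strictly proper, stabilizing LTI controller. By the Youla parameterization, these controllers are the laws $v=\mathcal Q\nu$ with $\mathcal Q\in\mathcal{RH}_2$.

## 4 Main result

Write $\Lambda=(I+D^{\mathsf T}D)^{-1/2}$ and $\mathcal H=\mathcal T+\mathcal P\mathcal Q$. For $\mathcal Q,\mathcal X,\mathcal S\in\mathcal{RH}_2$, define

$$
\Phi(\mathcal Q,\mathcal X,\mathcal S)=\|\mathcal Q\|^2+\mu\big\|\mathcal H\Lambda+(D+\mathcal H)\mathcal X+\mathcal P\mathcal S\big\|^2+\mu\|\mathcal X\|^2+2\sqrt\mu\,\|\mathcal S\|_1 .
$$

For $\mathcal F\in\mathcal H_2$ of the same size as $\mathcal T$, define

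$$
\Psi(\mathcal F)=\inf_{\mathcal Q\in\mathcal{RH}_2}\Big\{\|\mathcal Q\|^2+\mu\Big(2\langle\mathcal F,\mathcal H\Lambda\rangle-\|\mathcal F\|^2-\big\|[(D+\mathcal H)^*\mathcal F]_+\big\|^2\Big)\Big\}.
$$

Finally, let $\|\mathcal F\|_{\mathcal P}$ be the Hankel norm of $\mathcal P^*\mathcal F$. This is the supremum of $\|[(\mathcal P\Gamma)^*\mathcal F]_+\|$ over columns $\Gamma\in\mathcal{RH}_2$ with $\|\Gamma\|\le1$.

**Theorem 3.** *For the problem of Section 2.2, let $\Delta=\inf\Phi$.*

1. *$\Delta_N\ge\Delta$ for every $N\ge1$.*
2. *$\Delta_N\to\Delta$ as $N\to\infty$.*
3. *$\Psi$ is concave, and*
$$\Delta=\max\big\{\Psi(\mathcal F):\ \mu\|\mathcal F\|_{\mathcal P}^2\le1\big\}.$$
*The maximizer $\mathcal F^\circ$ is unique.*
4. *$\Delta_{\rm lti}=\inf_{\mathcal Q,\mathcal X}\Phi(\mathcal Q,\mathcal X,0)$.*

The proof is in Sections 6.1–6.4. It uses only (3), (4), and a stable realization of $[\mathcal T\ \ \mathcal P]$ whose state has bounded second moments. The theorem therefore holds for every model of that form.

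## 5 Structure of the solution

### 5.1 The policies

The policies that approach $\Delta$ have the form $v=\mathcal Q\nu+\Gamma\beta$. Averaged over $Z$, the signal $\beta$ is a Brownian motion independent of $\nu$. Given $Z$, it is a quantization error. At regular times, Player 1 selects a codeword $U$ jointly for all copies and defines $\beta$ by $dU=\kappa\,dt+d\beta$. The signal $\kappa$ is a linear function of the closed-loop state, with a gain obtained from one Riccati equation. Player 2 uses the conditional mean.

If the constraint in the dual problem is inactive, coding is unnecessary and the single-copy problem is solved too.

**Corollary 4.** *If $\mu\|\mathcal F^\circ\|_{\mathcal P}^2<1$, or if $\mu\|\mathcal P\|_\infty^2\le1$, then $\Delta_N=\Delta_{\rm lti}=\Delta$ for every $N$.*

### 5.2 Small link noise

Let $V=I$, $\Xi=I/\varepsilon$ and $\mu=1+\varepsilon^2$. After rescaling $u_2$, this is the setting of the introduction, with $\mathcal T_0=\varepsilon\mathcal T$ and $\mathcal P_0=\varepsilon\mathcal P$. Scaling $\mathcal X$ and $\mathcal S$ by $\varepsilon/\sqrt\mu$ turns $\inf\Phi$ into (1).

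Let $A_c=A+B_2K+LC_2$ be the state matrix of the LQG controller. Define

$$
\mathcal N=\mathcal H_2\ominus(I+\mathcal T_0)\mathcal H_2,\qquad
\gamma=\max\big\{\langle\mathcal F,\mathcal T_0\rangle:\ \mathcal F\in\mathcal N,\ \|\mathcal F\|_{\mathcal P_0}\le1\big\}.
$$

**Theorem 5.** *In this normalization, suppose $A_c$ has no eigenvalue on the imaginary axis. Then $\mathcal N$ is finite-dimensional and*

$$\Delta=2\gamma\varepsilon+o(\varepsilon)\qquad(\varepsilon\to0).$$

*Moreover, $\gamma>0$ if and only if $A_c$ is unstable. If $y_1$ is scalar and $A_c$ has exactly one unstable eigenvalue $p$, counting multiplicity, then $\gamma=2p/|\mathcal P_0(p)|$.*

Thus the loss is of first order in the noise amplitude exactly when the upstream controller is unstable.

### 5.3 An example

In the normalization of Section 5.2, take

$$
dx=(-3x+u_1)\,dt-2\,dw,\qquad dy_1=x\,dt+dw,\qquad z=u_1-2x .
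$$

Then $K=L=2$, $J_0=0$, $A_c=1$, $\mathcal T_0=-2/(s+1)$ and $\mathcal P_0=1/(s+1)$. Theorem 5 gives $\Delta=8\varepsilon+o(\varepsilon)$. The choice

$$
\mathcal Q=0,\qquad \mathcal X=\frac{2s+6}{(s+1)^2},\qquad \mathcal S=\frac{8}{(s+1)^2}
$$

makes the second term of (1) vanish. It shows that $\Delta\le8\varepsilon+10\varepsilon^2$ for all $\varepsilon$.

In contrast, $\Delta_{\rm lti}\ge1/4$ for all $\varepsilon>0$. To see this, suppose $\|\mathcal Q\|<1/2$. Then $|\mathcal Q(s)|<1/2$ on the circle $|s-1|=1/2$. By Rouché's theorem,

$$1+\mathcal T_0+\mathcal P_0\mathcal Q=\frac{s-1+\mathcal Q}{s+1}$$

has a real zero $p>1/2$. When $\mathcal S=0$, the function inside the second norm of (1) equals $-1$ at $p$. Its squared norm is therefore at least $2p>1$.

### 5.4 General two-player plants

Now let $(A,B_2,C_2)$ be block-lower-triangular, with inputs $(u_1,u_2)$, measurements $\mathbf y=(y_1,y_2)$, and an arbitrary regulated output $z=C_1x+D_{12}u$. Assume A1–A6 of [1]. These are the regularity assumptions above, with stabilizability and detectability required of both diagonal subsystems.

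Let $E_1,E_2$ be the block columns of the identity. By [1, Theorem 6], the optimal nested controller is

$$
d\zeta=A_c\zeta\,dt-\hat L\,d\mathbf y,\qquad d\xi=(A_L\xi+B_2u)\,dt-L\,d\mathbf y,\qquad u=K\zeta+\hat K(\xi-\zeta), \tag{5}
$$

where now $A_c=A+B_2K+\hat LC_2$. Put $\hat A=A+B_2\hat K+\hat LC_2$. By [1, Lemmas 7 and 9], there are $\hat X\ge X$ and $\hat Y\ge Y$ with

$$
\begin{aligned}
&\hat A(\hat Y-Y)+(\hat Y-Y)\hat A^{\mathsf T}+(\hat L-L)V(\hat L-L)^{\mathsf T}=0, &&\hat L=-(\hat YC_2^{\mathsf T}+B_1D_{21}^{\mathsf T})E_1V_{11}^{-1}E_1^{\mathsf T},\\
&\hat A^{\mathsf T}(\hat X-X)+(\hat X-X)\hat A+(\hat K-K)^{\mathsf T}R(\hat K-K)=0, &&\hat K=-E_2R_{22}^{-1}E_2^{\mathsf T}(B_2^{\mathsf T}\hat X+D_{12}^{\mathsf T}C_1).
\end{aligned} \tag{6}
$$

Let Player 1 observe $y_1$, and let Player 2 observe $y_2$ and $y'=y_1+\varepsilon n$. Take $x(0)\sim\mathcal N(0,\hat Y)$. Each input must be adapted to $Z$ and its player's observations. For well-posedness, it must remain adapted when its own effect is removed from those observations. We also require $\sup_t\mathbb E|x_t|^2<\infty$.

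Let $\delta_N(\varepsilon)$ be the optimal average of $|z|^2$ per copy, minus the nested optimum. Define

$$
\mathbb A=\begin{bmatrix}A_c&0\\ B_2E_1E_1^{\mathsf T}K&A_L\end{bmatrix},\qquad
\mathbb H=E_2^{\mathsf T}\begin{bmatrix}K-\hat K&\hat K\end{bmatrix}.
$$

**Theorem 6.** *Under these assumptions there is $C$ such that*

$$\limsup_{N\to\infty}\delta_N(\varepsilon)\le C\varepsilon\qquad(0<\varepsilon\le1).$$

*Suppose also that $A_c$ has an eigenvalue with positive real part and that $(\mathbb H,\mathbb A)$ is detectable. Then there are $c,\varepsilon_0>0$ such that $\delta_N(\varepsilon)\ge c\varepsilon$ for all $N$ and all $\varepsilon\le\varepsilon_0$.*

The detectability condition says that every unstable mode of the upstream estimator matters to Player 2.

## 6 Proofs

### 6.1 A Gaussian model with an auxiliary channel

Let $\mathcal Q,\Gamma\in\mathcal{RH}_2$, where $\Gamma$ has any finite number of columns. Define

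$$
e(\mathcal Q,\Gamma)=\min_{\mathcal X,\mathcal Y\in\mathcal H_2}\ \big\|\mathcal H\Lambda+(D+\mathcal H)\mathcal X+\mathcal P\Gamma\mathcal Y\big\|^2+\|\mathcal X\|^2+\|\mathcal Y\|^2 \tag{7}
$$

and

$$
\mathcal V(\mathcal Q,\Gamma)=\|\mathcal Q\|^2+\|\Gamma\|^2+\mu\,e(\mathcal Q,\Gamma).
$$

The *Gaussian model* is one copy of (3) with $v=\mathcal Q\nu+\Gamma\beta$, where $\beta$ is a standard Brownian motion independent of $(\nu,n)$.

**Lemma 7.** *The minimizers in (7) are rational. There is an output $\kappa$ of an $\mathcal{RH}_2$ filter of $(\nu,\beta)$ with the following property. If $dU=\kappa\,dt+d\beta$, then the Kalman filter for $g=(\Sigma^{-1/2}h,\kappa)$ given $(y,U)$ converges to a stable filter with mean square error $e(\mathcal Q,\Gamma)$. If $\Gamma=0$, then $\kappa=0$. Furthermore,*

$$e(\mathcal Q,0)\le e(\mathcal Q,\Gamma)+\|\mathcal P\Gamma\|^2 . \tag{8}$$

**Proof.** Write $[\mathcal H\ \ \mathcal P\Gamma]=\bar C(sI-\bar A)^{-1}[\bar B\ \ G]$ with $\bar A$ Hurwitz, taking $G=0$ if $\Gamma=0$. Then (7) is a regulator problem with dynamics $\dot\xi=\bar A\xi+\bar Ba+Gb$ and running cost $|\bar C\xi+Da|^2+|a|^2+|b|^2$. Its initial states are the columns of $\bar B\Lambda$. Put

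$$
A_0=\bar A-\bar BD^{\mathsf T}\Sigma^{-1}\bar C,\qquad W=\bar B\Lambda^2\bar B^{\mathsf T},\qquad O_0=\bar C^{\mathsf T}\Sigma^{-1}\bar C .
$$

The system is stable and the cost dominates $|a|^2+|b|^2$. So the equation

$$
A_0^{\mathsf T}S+SA_0+O_0-S(W+GG^{\mathsf T})S=0
$$

has a stabilizing solution, the minimizers are rational, and $e(\mathcal Q,\Gamma)=\operatorname{tr}(WS)$. With $A_1=A_0-GG^{\mathsf T}S$ and $O=O_0+SGG^{\mathsf T}S$, the equation reads

$$
A_1^{\mathsf T}S+SA_1+O-SWS=0,\qquad A_1-WS\ \text{Hurwitz}. \tag{9}
$$

Now let $\xi$ be the state of the Gaussian model, so that $d\xi=\bar A\xi\,dt+\bar B\,d\nu+G\,d\beta$. Choose $\kappa=G^{\mathsf T}S\xi$. The process $\rho^\circ=\Lambda(\nu-D^{\mathsf T}n)$ is a standard Brownian motion, independent of the observation noises $D\nu+n$ and $\beta$. Substitution gives

$$
d\xi=A_1\xi\,dt+\bar BD^{\mathsf T}\Sigma^{-1}dy+G\,dU+\bar B\Lambda\,d\rho^\circ .
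$$

The filter Riccati equation is therefore

$$A_1\Pi+\Pi A_1^{\mathsf T}+W-\Pi O\Pi=0 .$$

The pair $(A_1,W)$ is stabilizable by (9). The pair $(O,A_1)$ is detectable, because $\bar A$ is obtained from $A_1$ by output injection. So the error covariance converges to the stabilizing solution $\Pi$, and the error in $g$ tends to $\operatorname{tr}(O\Pi)$.

The Hamiltonian matrices of the filter equation and of (9) are transposes of each other. Hence $A_1-\Pi O$ and $A_1-WS$ have the same eigenvalues. Comparing traces gives $\operatorname{tr}(O\Pi)=\operatorname{tr}(WS)$, as required.

For (8), apply the same argument to $(A_0,\,W+GG^{\mathsf T},\,O_0)$. It shows that the limiting error in $\Sigma^{-1/2}h$ given $y$ alone is $\operatorname{tr}(WS)+\operatorname{tr}(G^{\mathsf T}SG)$. Using zero inputs in the regulator problem gives $\operatorname{tr}(G^{\mathsf T}SG)\le\|\mathcal P\Gamma\|^2$. Revealing $\beta$ to the estimator cannot increase the error, and it makes the limiting error $e(\mathcal Q,0)$. ∎

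The case $\Gamma=0$ proves part 4 of Theorem 3.

### 6.2 Duality

Define

$$
\mathcal L(\mathcal Q,\Gamma;\mathcal F)=\|\mathcal Q\|^2+\|\Gamma\|^2+\mu\Big(2\langle\mathcal F,\mathcal H\Lambda\rangle-\|\mathcal F\|^2-\|[(D+\mathcal H)^*\mathcal F]_+\|^2-\|[(\mathcal P\Gamma)^*\mathcal F]_+\|^2\Big).
$$

**Lemma 8.** *Part 3 of Theorem 3 holds, and $\Delta=\inf\mathcal V$.*

**Proof.** Let $\mathsf M$ be the bounded operator $(\mathcal X,\mathcal Y)\mapsto(D+\mathcal H)\mathcal X+\mathcal P\Gamma\mathcal Y$. The minimum (7) equals $\langle\mathcal H\Lambda,(I+\mathsf M\mathsf M^*)^{-1}\mathcal H\Lambda\rangle$. So does the maximum over $\mathcal F$ of the parenthesis in $\mathcal L$. Hence $\sup_{\mathcal F}\mathcal L=\mathcal V$.

The infimum of $\mathcal L$ over $(\mathcal Q,\Gamma)$ is $\Psi(\mathcal F)$ if $\mu\|\mathcal F\|_{\mathcal P}^2\le1$. Otherwise it is $-\infty$.

The family of functions $\mathcal L(\mathcal Q,\Gamma;\cdot)$ is convex. Indeed, the combination of two members with weights $\theta$ and $1-\theta$ is the member with

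$$
\mathcal Q=\theta\mathcal Q_1+(1-\theta)\mathcal Q_2,\qquad
\Gamma=\begin{bmatrix}\sqrt\theta\,\Gamma_1&\sqrt{1-\theta}\,\Gamma_2&\sqrt{\theta(1-\theta)}\,(\mathcal Q_1-\mathcal Q_2)\end{bmatrix}.
$$

Each member is continuous and strongly concave in $\mathcal F$, so its superlevel sets are weakly compact.

For finitely many members $\mathcal L_i$, the minimax theorem on the simplex of weights gives $\sup_{\mathcal F}\min_i\mathcal L_i\ge\inf\mathcal V$, and this supremum is attained. By the finite intersection property, one $\mathcal F^\circ$ satisfies $\mathcal L(\mathcal Q,\Gamma;\mathcal F^\circ)\ge\inf\mathcal V$ for all $(\mathcal Q,\Gamma)$. Therefore the constrained maximum of $\Psi$ equals $\inf\mathcal V$. Since $\Psi+\mu\|\cdot\|^2$ is an infimum of concave functions, $\Psi$ is concave and the maximizer is unique.

It remains to compare with $\Phi$. Taking $\mathcal S=\Gamma\mathcal Y$ and using $2\sqrt\mu\|\Gamma\mathcal Y\|_1\le\|\Gamma\|^2+\mu\|\mathcal Y\|^2$ gives $\inf\Phi\le\inf\mathcal V$.

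For the reverse inequality, let $\mathcal F$ be feasible and let $\mathcal E$ be the function inside the second norm of $\Phi$. We have

$$
\begin{gathered}
\|\mathcal E\|^2\ge2\langle\mathcal F,\mathcal E\rangle-\|\mathcal F\|^2,\\
2\langle\mathcal F,(D+\mathcal H)\mathcal X\rangle+\|\mathcal X\|^2\ge-\|[(D+\mathcal H)^*\mathcal F]_+\|^2,\\
|\langle\mathcal F,\mathcal P\mathcal S\rangle|\le\|\mathcal F\|_{\mathcal P}\|\mathcal S\|_1 .
\end{gathered}
$$

The last line is the matrix Nehari theorem [23]: a bounded Hankel operator has a symbol whose $\mathcal L_\infty$ norm equals the operator norm. Together these give $\Phi\ge\Psi(\mathcal F)$. ∎

### 6.3 The upper bound

**Lemma 9.** *$\limsup_N\Delta_N\le\mathcal V(\mathcal Q,\Gamma)$ for all $\mathcal Q,\Gamma\in\mathcal{RH}_2$.*

**Proof.** Fix $\tau\in(0,1]$. In the Gaussian model, replace the auxiliary channel by

$$dU=\kappa^\tau dt+d\beta,\qquad \kappa^\tau_t=\kappa_{t-\tau},$$

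with $\kappa_t=0$ for $t<0$. Let $g=(\Sigma^{-1/2}h,\kappa^\tau)$, and let $\hat g$ be its causal conditional mean given $(y,U)$. We have $\sup_t\mathbb E|\kappa^\tau_t-\kappa_t|^2=O(\tau)$. The fixed stable filter of Lemma 7 therefore shows that the long-run average of $\mathbb E|g-\hat g|^2$ is at most $e(\mathcal Q,\Gamma)+O(\sqrt\tau)$.

Take $N$ independent copies. On the interval $[j\tau,(j+1)\tau]$, let $U_j$ be the increment path of $U$, and let $X_j$ be the path of $\kappa^\tau$. Apply Lemma 2 to $(X_j,U_j,U_{<j})$. Choose the resulting elements $Z_j$ independent of each other and of the noises, and put $Z=(Z_j)$.

The policy is as follows. At time $j\tau$, Player 1 already knows $X_j$ and computes $U_j$ from $(X_j,U_{<j},Z_j)$. On the next interval it sets $d\beta=dU-\kappa^\tau dt$ and applies $v=\mathcal Q\nu+\Gamma\beta$.

Given $(\nu,n,Z_{<j})$, the new increment path of $\beta$ has Wiener law. By induction, $(\nu,n,\beta,U)$ has exactly the law of $N$ copies of the Gaussian model. The policy is thus admissible, and the average of $\mathbb E|v|^2$ per copy is $\|\mathcal Q\|^2+\|\Gamma\|^2$.

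Let $T$ be a multiple of $\tau$ and put $a=\Sigma^{-1/2}y$. Conditioning increases $\operatorname{KL}$, so

$$
\operatorname{KL}(a\mid Z)=\operatorname{KL}(a\mid U,Z)-I(a;U\mid Z)\ge\operatorname{KL}(a\mid U)-H(U\mid Z).
$$

Lemma 2 and the chain rule give

$$
H(U\mid Z)\le\sum_jI(X_j;U_j\mid U_{<j})+r_T=\tfrac12\,\mathbb E\int_0^T|\kappa^\tau|^2-\operatorname{KL}(U)+r_T ,
$$

where $r_T=O(T\log(N+1)/\tau)$. Combining the last two displays,

$$
2\operatorname{KL}(a\mid Z)\ge2\operatorname{KL}(a,U)-\mathbb E\int_0^T|\kappa^\tau|^2-2r_T .
$$

Apply Lemma 1 to the left side in the actual system, and to $\operatorname{KL}(a,U)$ in the Gaussian model. The signal energies cancel, leaving

$$
\mathbb E\int_0^T|\Sigma^{-1/2}(h-\hat h)|^2\le\mathbb E\int_0^T|g-\hat g|^2+2r_T .
$$

Divide by $NT$. Then let $T\to\infty$, $N\to\infty$ and $\tau\to0$, in that order. ∎

### 6.4 The lower bound

The next lemma bounds the error of any causal estimator using only second moments.

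**Lemma 10.** *Let $\mathfrak F_t=\sigma(Z,a_{\le t},\rho_{\le t})$. Suppose*

$$da=\alpha\,dt+da^\circ,\qquad d\rho=r\,dt+d\rho^\circ,$$

*where $(a^\circ,\rho^\circ)$ is a standard $\mathfrak F$-Brownian motion and $(\alpha,r)$ is adapted and square integrable on $[0,T]$. For a deterministic matrix function $f\in L^2$, put*

$$
\varphi_t=\int_t^Tf(s-t)^{\mathsf T}da_s,\qquad \bar\varphi_t=\mathbb E[\varphi_t\mid\mathfrak F_t],\qquad \hat\alpha_t=\mathbb E[\alpha_t\mid Z,a_{\le t}].
$$

*Then*

$$
\mathbb E\int_0^T|\alpha-\hat\alpha|^2\ \ge\ 2\,\mathbb E\int_0^T\alpha_s^{\mathsf T}\Big(\int_0^sf(s-t)\,d\rho^\circ_t\Big)ds-\mathbb E\int_0^T|\varphi-\bar\varphi|^2 . \tag{10}
$$

**Proof.** By the chain rule and Lemma 1,

$$
2\operatorname{KL}(\rho\mid a,Z)=2\operatorname{KL}(a,\rho\mid Z)-2\operatorname{KL}(a\mid Z)=\mathbb E\int|\alpha-\hat\alpha|^2+\mathbb E\int|r|^2 .
$$

Enlarge $\mathfrak F$ by revealing the whole path of $a$ at time zero. By Lemma 1, $\rho$ then has a drift $\tilde r$, and $\mathbb E\int|\tilde r|^2$ equals the quantity just computed. The process $\psi=r+\varphi-\bar\varphi$ is adapted to the enlarged filtration. Hence

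$$
\mathbb E\int|\tilde r|^2\ge2\,\mathbb E\int\psi^{\mathsf T}d\rho-\mathbb E\int|\psi|^2,\qquad \mathbb E|\psi|^2=\mathbb E|r|^2+\mathbb E|\varphi-\bar\varphi|^2 .
$$

The $\mathfrak F$-adapted part of $\psi$ contributes $\mathbb E\int(r-\bar\varphi)^{\mathsf T}r$ to $\mathbb E\int\psi^{\mathsf T}d\rho$. For the remaining part,

$$
\int_0^T\varphi_t^{\mathsf T}d\rho_t=\int_0^T\Big(\int_0^sf(s-t)\,d\rho_t\Big)^{\mathsf T}da_s .
$$

This identity holds for independent Brownian motions by the stochastic Fubini theorem. It holds here by absolute continuity.

The integral on the right is $\mathfrak F$-adapted. Its expectation is $\mathbb E\int\bar\varphi^{\mathsf T}r$ plus the first expectation on the right of (10). The terms in $\bar\varphi^{\mathsf T}r$ and $|r|^2$ now cancel, giving (10). ∎

**Proof of Theorem 3, parts 1 and 2.** Fix an admissible policy of finite cost, and let $f$ be the impulse response of $\mathcal F^\circ$. In each copy put

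$$
a=\Sigma^{-1/2}y,\qquad \rho=\Lambda\big(\nu-D^{\mathsf T}(y-D\nu)\big).
$$

This is an orthogonal transformation of $(\nu,\,y-D\nu)$. Together with $Z$, it generates the same filtration as $(Z,\nu,n)$. The martingale part of $\rho$ is $\rho^\circ=\Lambda(\nu-D^{\mathsf T}n)$. Apply Lemma 10 with $\Sigma^{1/2}f$ in each copy, so that $\varphi_t=\int_t^Tf(s-t)^{\mathsf T}dy_s$.

Fix one copy, write $\nu$ for its innovation, and write $\nu'$ for the innovations of the other copies. By martingale representation, its input satisfies

$$
v_s=\mathbb E[v_s\mid Z]+\int_0^s\mathcal Q_r(s-r)\,d\nu_r+\int_0^s\Gamma_r(s-r)\,d\nu'_r\qquad(s\le T).
$$

The kernels $\mathcal Q_r,\Gamma_r$ are $\mathfrak F_r$-measurable, and we extend them by zero beyond $T-r$. The corresponding kernels of $h$ are $\mathcal T+\mathcal P\mathcal Q_r$ and $\mathcal P\Gamma_r$. Let $H_r$ and $G_r$ be their restrictions to $[0,T-r]$. The Itô isometry gives

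$$
\begin{aligned}
\mathbb E\int_0^T|v|^2&\ge\int_0^T\mathbb E\big(\|\mathcal Q_r\|^2+\|\Gamma_r\|^2\big)dr,\\
\mathbb E\int_0^Th_s^{\mathsf T}\Big(\int_0^sf(s-t)\,d\rho_t^\circ\Big)ds&=\int_0^T\mathbb E\langle\mathcal F^\circ,H_r\Lambda\rangle\,dr,\\
\mathbb E\int_0^T|\varphi-\bar\varphi|^2&\le\int_0^T\mathbb E\Big(\|\mathcal F^\circ\|^2+\|[(D+H_r)^*\mathcal F^\circ]_+\|^2+\|[G_r^*\mathcal F^\circ]_+\|^2\Big)dr .
\end{aligned}
$$

For the third line, note that the coefficient of $d\nu_r$ in $\varphi_t-\bar\varphi_t$ is

$$f(r-t)^{\mathsf T}D+\int_0^\infty f(r-t+\sigma)^{\mathsf T}H_r(\sigma)\,d\sigma .$$

The coefficients of $d\nu'_r$ and $dn_r$ are found in the same way. We then enlarge the range of $r-t$ to $[0,\infty)$.

Next we remove the restriction to $[0,T-r]$. The omitted tails are free responses from $\chi_r$, the kernel of the terminal state $\hat x_T$. Their $L^1$ and $L^2$ norms in time are at most $C|\chi_r|$, and

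$$\int_0^T\mathbb E|\chi_r|^2dr\le\mathbb E|\hat x_T|^2=O(1).$$

Since $\|\mathcal F^\circ\|_{\mathcal P}<\infty$, the unrestricted projections have norm at most $C(1+\|\mathcal Q_r\|+\|\Gamma_r\|)$. By Cauchy–Schwarz, restoring the tails changes the expressions above by $O(\sqrt T)$.

Summing over copies, the expected integral in (4) is at least

$$
\sum_{\rm copies}\int_0^T\mathbb E\,\mathcal L(\mathcal Q_r,\Gamma_r;\mathcal F^\circ)\,dr-O(\sqrt T).
$$

The Hankel operator is bounded, so $\mathcal L(\cdot,\cdot\,;\mathcal F^\circ)$ is continuous on $\mathcal H_2$. By Lemma 8 and density, it is everywhere at least $\Delta$. This proves part 1. Part 2 follows from part 1 and Lemmas 8 and 9. ∎

### 6.5 Linear optimality and small noise

**Proof of Corollary 4.** By (8),

$$\Delta_{\rm lti}\le\mathcal V(\mathcal Q,\Gamma)+(\mu\|\mathcal P\|_\infty^2-1)\|\Gamma\|^2 .$$

If $\mu\|\mathcal P\|_\infty^2\le1$, this gives $\Delta_{\rm lti}\le\Delta$. We also have

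$$\mathcal V(\mathcal Q,\Gamma)\ge\mathcal L(\mathcal Q,\Gamma;\mathcal F^\circ)\ge\Delta+(1-\mu\|\mathcal F^\circ\|_{\mathcal P}^2)\|\Gamma\|^2 .$$

If the dual constraint is inactive, then $\|\Gamma\|\to0$ along any minimizing sequence, and again $\Delta_{\rm lti}\le\Delta$. Finally, $\Delta\le\Delta_N\le\Delta_{\rm lti}$. ∎

**Proof of Theorem 5.** We have

$$\det(I+\mathcal T_0)=\frac{\det(sI-A_c)}{\det(sI-A_K)} .$$

So $(I+\mathcal T_0)\mathcal H_2$ is closed and has finite codimension.

Setting $u_1=0$ in the Kalman filter expresses $(\nu,v)$ as a stable filter of $y_1$. This is a stable right inverse of $[I+\mathcal T_0\ \ \mathcal P_0]$. Hence no nonzero element of $\mathcal N$ is orthogonal to $\mathcal P_0\mathcal H_2$. It follows that $\|\cdot\|_{\mathcal P_0}$ is a norm on $\mathcal N$ and that $\gamma$ is attained.

Also, $\gamma=0$ if and only if $\mathcal T_0\in(I+\mathcal T_0)\mathcal H_2$. This holds exactly when $(I+\mathcal T_0)^{-1}$ is stable, that is, when $A_c$ is Hurwitz.

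*Upper bound.* Project the set $\{\mathcal P_0\mathcal S:\mathcal S\in\mathcal{RH}_2,\ \|\mathcal S\|_1\le1\}$ onto $\mathcal N$. The image is convex and symmetric, and its support function is $\|\cdot\|_{\mathcal P_0}$. For any $\gamma'>\gamma$, finite-dimensional duality gives a rational $\mathcal S$ with $\|\mathcal S\|_1\le\gamma'$ and $\mathcal T_0+\mathcal P_0\mathcal S\perp\mathcal N$. Take

$$\mathcal Q=0,\qquad \mathcal X=-(I+\mathcal T_0)^{-1}(\mathcal T_0+\mathcal P_0\mathcal S)\in\mathcal{RH}_2 .$$

Then (1) is at most $2\gamma'\varepsilon+O(\varepsilon^2)$.

*Lower bound.* Let $\mathcal F_1$ attain $\gamma$, and fix $0<\theta<1$. The point $\mathcal F=\varepsilon\theta\mathcal F_1/\sqrt\mu$ is feasible, and $[(I+\mathcal T_0)^*\mathcal F_1]_+=0$. Hence

$$
\Psi(\mathcal F)\ge2\theta\gamma\varepsilon-\varepsilon^2\|\mathcal F_1\|^2+\inf_{\mathcal Q}\big\{(1-\theta^2)\|\mathcal Q\|^2-C\varepsilon\|\mathcal Q\|\big\}=2\theta\gamma\varepsilon-O(\varepsilon^2).
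$$

Let $\varepsilon\to0$ and then $\theta\to1$.

In the scalar case, $\mathcal N$ is spanned by $\mathcal F=1/(s+p)$. For this function, $\langle\mathcal F,\mathcal T_0\rangle=\mathcal T_0(p)=-1$ and $\|\mathcal F\|_{\mathcal P_0}=|\mathcal P_0(p)|/(2p)$. ∎

### 6.6 Proof of Theorem 6

The *power* of a signal $q$ is $\limsup_T(NT)^{-1}\mathbb E\int_0^T|q|^2$. The constants $c,C$ depend only on the plant.

**Step 1: the loss is a squared distance.** Write $x(0)$ as the sum of $\xi_0\sim\mathcal N(0,\hat Y-Y)$ and an independent error with covariance $Y$. Let stars denote the loop (5), driven by the same noise and started from $\zeta^*(0)=0$ and $\xi^*(0)=\xi_0$. Put $\eta=\xi^*-\zeta^*$, and let tildes denote differences such as $\tilde x=x-x^*$.

The innovation $d\boldsymbol\nu=d\mathbf y^*-C_2\xi^*dt$ has covariance $V$, and

$$
d\zeta^*=A_K\zeta^*dt-\hat L(C_2\eta\,dt+d\boldsymbol\nu),\qquad d\eta=\hat A\eta\,dt+(\hat L-L)\,d\boldsymbol\nu .
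$$

By (6), $\eta_t$ has constant covariance $\hat Y-Y$, and $[(\hat Y-Y)C_2^{\mathsf T}+(\hat L-L)V]E_1=0$. So $\eta_t$ is independent of the past of $E_1^{\mathsf T}(C_2\eta\,dt+d\boldsymbol\nu)$, which is the information of Player 1. In particular, $\eta_t$ is independent of $(\tilde x_1,\tilde u_1)$ at time $t$.

Let $M_u=\hat XB_2+(C_1+D_{12}\hat K)^{\mathsf T}D_{12}$. By the Riccati equation for $X$ and (6), the drift of $(X\zeta^*+\hat X\eta)^{\mathsf T}\tilde x$ is

$$
-(C_1\xi^*+D_{12}u^*)^{\mathsf T}\tilde z+\eta^{\mathsf T}\big((X-\hat X)\hat LC_2\tilde x+M_u\tilde u\big).
$$

Since $\hat LC_2E_2=0$ and $M_uE_2=0$, the second term has mean zero. Moreover, $x^*_t-\xi^*_t$ is independent of $\tilde z_t$. Hence $\mathbb E\int_0^T z^{*\mathsf T}\tilde z=O(1)$, and the loss equals the power of $\tilde z$.

**Step 2: residuals.** The pair $(E_1^{\mathsf T}K,A_c)$ is detectable, since the $(x_1,\zeta)$ block of the nominal loop is Hurwitz. Choose $F$ so that $A_c-FE_1^{\mathsf T}K$ is Hurwitz. For the actual policy, define $v_1=u_1-E_1^{\mathsf T}K\zeta$ and

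$$
\begin{aligned}
d\zeta&=(A_c\zeta+Fv_1)\,dt-\hat LE_1dy_1,&&\zeta(0)=0,\\
d\xi^{(i)}&=(A_L\xi^{(i)}+B_2E_iu_i)\,dt-LE_i\,dy_i,&&\xi^{(1)}(0)=0,\quad \xi^{(2)}(0)=\xi_0 .
\end{aligned}
$$

Put $\chi=(\zeta,\xi^{(1)})$ and $v_2=u_2-\mathbb H\chi-E_2^{\mathsf T}\hat K\xi^{(2)}$. The state $\chi$ has matrix $\mathbb A$ and is driven by $(v_1,y_1)$.

The whole system is the stable nominal loop with the extra input $v$. So the power of $\tilde z$ is at most $C$ times that of $v$.

Conversely, $v$ is a stable filter of $(\tilde x,\tilde u)$. Extend these two signals past $T$ by $\tilde u=K\tilde x$. Parseval's identity and the rank assumptions give

$$
\int_0^T(|\tilde x|^2+|\tilde u|^2)\le C\Big(\int_0^T|\tilde z|^2+|\tilde x_T|^2\Big).
$$

Thus the loss and the power of $v$ agree up to constant factors.

**Step 3: the upper bound.** Let $\nu$ be the normalized innovation of Player 1's Kalman filter for $x_1$. This filter and $\chi$ form a stable system driven by $(\nu,v_1)$, with

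$$dy_1=h\,dt+V_{11}^{1/2}d\nu,\qquad h=\mathcal T_0\nu+\mathcal P_0v_1 .$$

So $y'/\varepsilon$ follows a model of the form (3), with $\|\Lambda\|=O(\varepsilon)$.

Setting $u_1=0$ gives a stable right inverse $(\mathcal U_1,\mathcal U_2)$ of $[V_{11}^{1/2}+\mathcal T_0\ \ \mathcal P_0]$, with $\mathcal U_2$ strictly proper. Take $\mu=1$ and

$$\mathcal Q=0,\qquad \mathcal X=-\mathcal U_1\mathcal T_0\Lambda,\qquad \mathcal S=-\mathcal U_2\mathcal T_0\Lambda .$$

Then $\Phi=O(\varepsilon)$. For large $N$, Lemmas 8 and 9 give a policy under which $v_1$ and $h-\hat h$ have power $O(\varepsilon)$ and bounded second moments. Here $\hat h$ is computed from $(Z,y')$.

Player 2 runs a copy of the same stable system, with $v_1$ set to zero and $dy'-\hat h\,dt$ in place of $V_{11}^{1/2}d\nu$. This estimates $\chi$ with error power $O(\varepsilon)$. Player 2 then applies $u_2=\mathbb H\hat\chi+E_2^{\mathsf T}\hat K\xi^{(2)}$. Starting its copy of $\xi^{(2)}$ from zero adds only a decaying error. Hence $v$ has power $O(\varepsilon)$.

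**Step 4: the lower bound.** Let $\delta<\infty$ be the power of $v$, and reveal $\xi_0$ to Player 2. Let $\mathbf y^\circ=(y_1,y_2^\circ)$ be $\mathbf y$ with the effect of $u_2$ removed.

Player 2 knows $\mathbb H\chi+v_2$ and $y'$. By detectability, an observer estimates $\chi$ with error power at most $C(\delta+\varepsilon^2)$. The drift of $\mathbf y^\circ$ in the filtration of $(Z,\xi_0,\mathbf y^\circ,n)$ is $C_2\xi^{(1)}$ plus terms known to Player 2.

Apply Lemma 10 with $a$ the normalized version of $(y',y_2^\circ)$ and

$$
\rho=\Lambda_\varepsilon\big(n-\varepsilon E_1^{\mathsf T}V^{-1}\mathbf y^\circ\big),\qquad \Lambda_\varepsilon=(I+\varepsilon^2E_1^{\mathsf T}V^{-1}E_1)^{-1/2}.
$$

The long-run average of the left side of (10), per copy, is at most $C(\delta+\varepsilon^2)$.

Let $\ell^*A_c=\lambda\ell^*$ with $\ell\ne0$ and $\operatorname{Re}\lambda>0$. Put $\theta=\ell^*\zeta$ and $b^*=-\ell^*\hat LE_1$. Then $b\ne0$, because $A_K$ is Hurwitz, and

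$$d\theta=(\lambda\theta+\ell^*Fv_1)\,dt+b^*dy_1 .$$

Choose $f$ so that $\varphi_t=\operatorname{Re}\,b\int_t^Te^{-\lambda(s-t)}b^*dy'_s$. The integral equals

$$
-\theta_t+e^{-\lambda(T-t)}\theta_T+\int_t^Te^{-\lambda(s-t)}\big(\varepsilon b^*dn_s-\ell^*Fv_1\,ds\big).
$$

The variable $\theta_t$ is $\mathfrak F_t$-measurable, and $\mathbb E|\theta_T|^2\le C(1+\mathbb E\int_0^T|v_1|^2)$ in each copy. So the last term of (10) has average at most $C(\delta+\varepsilon^2)$.

For the remaining term, let $\sigma_s=\int_0^se^{-\lambda(s-t)}b^{\mathsf T}d\rho^\circ_t$. The first expectation on the right of (10) is $\operatorname{Re}\mathbb E\int\sigma\,b^*dy_1$. The covariation of $\rho^\circ$ and $y_1$ is $-\varepsilon\Lambda_\varepsilon\,dt$. Itô's formula for $\sigma\theta$ therefore gives

$$
\mathbb E\int_0^T\sigma\,b^*dy_1=\varepsilon T\,b^*\Lambda_\varepsilon b-\mathbb E\int_0^T\sigma\,\ell^*Fv_1\,dt+O(\sqrt T).
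$$

The signal $v_1$ is independent of $n$, and the part of $\sigma$ not driven by $n$ has variance $O(\varepsilon^2)$. So the average of the middle term is at most $C\varepsilon\sqrt\delta$ in absolute value. Altogether, (10) yields

$$
C(\delta+\varepsilon^2)\ge\varepsilon\,(c-C\sqrt\delta).
$$

For small $\varepsilon$, this forces $\delta$ to be at least a constant multiple of $\varepsilon$. Step 2 completes the proof. ∎

## 7 Summary

We studied two-player control when the shared measurement reaches the second player through noise. For the tracking cost (2), the many-copy optimum is the value of a concave program, for every regular upstream plant and every link matrix. Nonlinear coding enters the primal formula through one $\mathcal H_1$ penalty, and the dual formula through one Hankel-norm constraint.

The result has three limits. The program is infinite-dimensional, although its small-noise slope is finite-dimensional under the assumptions of Theorem 5. For a fixed number of copies we have only a lower bound, except in the cases covered by Corollary 4. For general two-player plants, under the hypotheses of Theorem 6, we determined the order of the many-copy loss but not its constant.
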